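\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\wlo}{\underline\omega}
\newcommand{\whi}{\bar\omega}
\newcommand{\tlo}{\underline\omega^{\mathrm{thr}}}
\newcommand{\thi}{\bar\omega^{\mathrm{thr}}}
\newcommand{\toff}{t_{\mathrm{off}}}
\newcommand{\longthmtitle}[1]{\textit{(#1).}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

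\begin{document}

\title{\bf Transient frequency control without passivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transient frequency controllers keep selected bus frequencies of a power network within safe bounds. Their stability guarantees rest on an energy function, which is in general lost once turbine-governor dynamics or line losses are modeled. We show that passivity is not needed. Consider any exponentially stable linearized network whose final synchronous frequency lies inside the bounds, and either increases with each controlled injection or is fixed at nominal. If clamping the actuated frequencies leaves an exponentially growing mode, no controller can combine safety with global convergence. If the clamped network is semistable, a randomized local controller that uses timers and no communication does so. It is safe for every realization and, from every initial state, it switches off in an expected time that is linear in the initial deviation. One tuning-free version switches off almost surely on all such networks. In contrast, on a two-machine network of this class, every safe controller with a frequency deadband fails to converge, even if centralized. For nonlinear networks that return to nominal frequency, we prove high-probability recovery from large disturbances when the controller uses narrow bands, assuming convergent clamped dynamics and small-signal stability on a family of equilibria.
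\end{abstract}

\section{Introduction}

A controller that protects generators from frequency excursions is added to a grid that is already stable. It should act only in an emergency, keep the frequency within bounds, and then leave the grid to its usual controls. The last task is the delicate one. The stability of a grid comes from the interaction of many devices, and some of them, turbines in particular, contribute negative damping at some frequencies. Limiting the motion of one machine can remove the damping on which another one relies. This paper asks when local controllers can enforce frequency bounds without costing the network its stability.

\subsubsection*{Literature review}
Zhang and Cort\'es~\cite{ZC18} used barrier functions~\cite{Ames} to design a distributed controller that keeps frequencies safe, preserves global stability of the linearized swing equations, and switches off in finite time. They left open the extension to nonlinear flows with mechanical dynamics on the generators. Their later work treats nonlinear lossless flows~\cite{ZC19} and adds predictive control~\cite{ZCreg,ZCbi}, still for swing models that have an energy function. Turbine-governor dynamics can be included in energy arguments under passivity-type conditions~\cite{Trip,Kasis}, which not every unit meets. Recent frequency filters accommodate richer models~\cite{Albustami,Ajeyemi}. The decentralized filter in~\cite{Ajeyemi} comes with bounds on its distance from an ideal centralized one, which is a different question from global recovery.

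For general plants, static barrier filters can create spurious equilibria, oscillations and unbounded trajectories. Minimum phase conditions and Lyapunov certificates against these behaviors appear in~\cite{Choi,Mestres,Mousavi}. For stable planar systems a minimum phase constraint ensures global recovery, but in higher dimension two stable modes of the filter can together sustain an oscillation~\cite{Kiss}. With a model and a centralized controller, the role of the zeros in stabilization under output constraints is classical~\cite{Saberi}, as is the recovery of unconstrained behavior by simulating the plant~\cite{Teel}. We are not aware of a decentralized controller that guarantees safety, global convergence and deactivation without an energy function or a similar certificate.

Our design borrows several ideas. Freezing an emergency action and withdrawing it slowly is how shed load is restored in practice~\cite{Kundur}. Slow tuning around a stable plant goes back to~\cite{Davison}, searching over controller parameters to~\cite{Martensson}, and the use of time variation to overcome decentralization to~\cite{Anderson}.

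\subsubsection*{Statement of contributions}
We work with an arbitrary exponentially stable linear model. We assume that its synchronous frequency either increases with each controlled injection or is fixed at nominal, and that it ends up inside the safe bounds. The decisive object is the \emph{clamped network}, obtained by fixing all actuated frequencies at nominal.

Our main result, Theorem~\ref{thm:main}, shows that semistability of the clamped network suffices. Three scalar parameters of a local controller can then be tuned so that it meets the invariance and attractivity requirements of~\cite{ZC18} surely, and the convergence requirement almost surely. The expected switch-off time is linear in the initial deviation, which is the best possible order with two or more actuated buses. A version with scheduled parameters uses no information about the model (Corollary~\ref{cor:universal}). Conversely, an exponentially unstable clamped network defeats every controller (Proposition~\ref{prop:limits}). Thus, apart from boundary cases on the imaginary axis, neither passivity, communication nor a model enlarges the class of networks that can be protected.

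A new architecture is necessary. Theorem~\ref{thm:deadband} gives, for any deadband, a network in our class on which no safe input that respects the deadband converges. This covers the controllers of~\cite{ZC18,ZC19,ZCreg}. Finally, Theorem~\ref{thm:nonlinear} extends our design to nonlinear flows with generator dynamics and large disturbances. That result needs narrow bands, a nominal final frequency, convergent clamped dynamics and small-signal stability on a box of inputs. It holds with a probability that tends to one as the bands shrink.

The main difficulty is that only some buses react to a given event, and clamping only those may be destabilizing. No bus knows which others have reacted. We show that a small random dither makes every such instability visible at a further actuated bus, which then joins in. The network thereby recruits a stable set of buses by itself. As in~\cite{ZC18}, we do not bound the actuator capacity. Unlike there, our inputs are only piecewise continuous.

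\section{Preliminaries}

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, $[a]_+=\max\{a,0\}$, $\ones$ for the vector of ones, and $\jj$ for the imaginary unit. A subscript that is a set selects the corresponding components. We abbreviate the right half-plane by RHP.

\subsubsection*{Semistability}
A square matrix $F$ is \emph{semistable} if its only possible eigenvalue in the closed RHP is a semisimple zero. In that case $e^{Ft}$ is bounded for $t\geqslant0$, $Fe^{Ft}$ decays exponentially, and $\lambda(\lambda I-F)^{-1}$ has no pole in the closed RHP. If $P$ is the projector onto the kernel of $F$ along its range, then $PF=0$ and $e^{Ft}(I-P)$ decays exponentially.

\subsubsection*{Anti-concentration}
Every hyperplane section of a unit cube has volume at most $\sqrt2$~\cite{Ball}. We use the following consequence.

\begin{lemma}\longthmtitle{Sums of uniform variables}\label{lem:ball}
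If $\xi_1,\dots,\xi_l$ are independent and uniform on $[-1,1]$ and $a\in\real^l$ is nonzero, then $\sum_m a_m\xi_m$ has a density bounded by $1/\|a\|$.
\end{lemma}

\section{Problem statement}

\subsection{Power network model}
Let $\CC=\{1,\dots,N\}$ be the set of actuated buses and $\omega\in\real^N$ their frequency deviations from nominal. The vector $z$ collects all other states, such as angle differences, the remaining frequencies, and the states of turbines, governors, exciters and stabilizers. With $x=(\omega,z)$, the linearized dynamics is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+p(t),\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\ G&F\end{bmatrix},\qquad
B=\begin{bmatrix}M^{-1}\\0\end{bmatrix},
\end{equation}
where $M$ is the diagonal matrix of inertias $M_i>0$. No symmetry or sign pattern is imposed on $A$. For $i\in\CC$,
\begin{equation}\label{eq:local}
M_i\dot\omega_i=u_i-q_i,\qquad q_i\triangleq-M_i[Ax+p]_i .
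\end{equation}
The quantity $q_i$ is the net power drawn from bus $i$. As in~\cite{ZC18}, bus $i$ has access to $\omega_i$ and $q_i$.

The disturbance $p$ is piecewise continuous. After some time $\bar t$ it has the form $p(t)=p^*+h(t)$, with $p^*$ constant and $\|h(t)\|\leqslant1$. The case $h=0$ is the one in~\cite{ZC18}.

\begin{assumption}\longthmtitle{Stable synchronous operation}\label{as:stable}
The matrix $A$ is Hurwitz. For each constant $u$, the frequency part of the equilibrium $x_e(u)\triangleq-A^{-1}(Bu+p^*)$ is $\sigma(u)\ones$, where $\sigma(u)=\omega_\infty+w^Tu$. Either every entry of $w$ is positive, or $\sigma\equiv0$.
\end{assumption}

The first alternative describes droop control. The second describes integral frequency control or an infinite bus. We write $x_\infty=x_e(0)$. Setting $\omega\equiv0$ leaves a linear system with matrix $F$, which we call the clamped network.

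\begin{assumption}\longthmtitle{Semistable clamped network}\label{as:clamped}
The matrix $F$ is semistable.
\end{assumption}

Zero eigenvalues must be allowed, because clamping freezes the angle differences between actuated buses. The swing model of~\cite{ZC18} satisfies both assumptions.

\subsection{Control goal}
Bus $i$ has a safe interval $[\wlo_i,\whi_i]$. Throughout, we assume that there are thresholds and a margin $d>0$ such that, for every $i\in\CC$,
\begin{equation}\label{eq:bands}
\wlo_i+d\leqslant\tlo\leqslant\min\{0,\omega_\infty\}-d,\qquad
\max\{0,\omega_\infty\}+d\leqslant\thi\leqslant\whi_i-d .
\end{equation}
Let $W=\max_i(\whi_i-\wlo_i)$. We ask the following of a controller.

\emph{Invariance.} A frequency that is in its safe interval stays there.

\emph{Attractivity.} A frequency outside its safe interval approaches it monotonically and enters it in finite time.

\emph{Stability and convergence.} The input is zero as long as the open-loop frequencies lie in the interior of their safe intervals. From every initial state, there is a finite time $\toff$ after which $u=0$.

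For constant $p$, the last requirement makes $x_\infty$ locally exponentially stable and globally attractive. We call an input \emph{safe} if it is locally integrable and keeps every $\omega_i$ in its safe interval.

\section{Constraints on controller design}

This section collects limits that hold for all inputs, however they are computed. We take $p\equiv p^*$.

\subsection{Constraints imposed by the clamped network}
The first part of the next result is the classical obstruction from nonminimum phase zeros, cf.~\cite{Saberi}.

\begin{proposition}\longthmtitle{Limits on recovery}\label{prop:limits}
Let Assumption~\ref{as:stable} hold.
\begin{enumerate}
\item If $F$ has an eigenvalue in the open RHP, there are initial states with $\omega(0)=0$ from which every safe input makes $x$ unbounded.
\item If $N\geqslant2$, there are $c>0$ and a vector $\ell\neq0$ such that every safe input that vanishes after time $\toff$ satisfies $\toff\geqslant c\,|\ell^T(z(0)-z_\infty)|-1$.
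\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tilde\omega=\omega-\omega_\infty\ones$. If $\ell^TF=\lambda\ell^T$, then $\beta=\ell^T(z-z_\infty)$ obeys $\dot\beta=\lambda\beta+\ell^TG\tilde\omega$. Under a safe input the last term is bounded by a constant $c_1$. If $\Real\lambda>0$ and $|\beta(0)|>c_1/\Real\lambda$, then $|\beta|$ diverges. This proves (i).

If $N\geqslant2$, two distinct inputs have the same value of $\sigma$. The difference of their equilibria is $(0,v)$ with $v\neq0$ and $Fv=0$. We may therefore take $\lambda=0$ and $\ell$ real, so that $|\beta(0)|\leqslant|\beta(\toff)|+c_1\toff$. Moreover, $\beta(\toff)=-\int_{\toff}^\infty\ell^TG\tilde\omega\,dt$ is a linear functional on the finite-dimensional space of unforced frequency responses. It is thus bounded by a constant times $\sup_{t\geqslant\toff}\|\tilde\omega(t)\|$, which safety bounds. This proves (ii).
\end{proof}

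\subsection{Constraints imposed by a deadband}
The controllers in~\cite{ZC18,ZC19,ZCreg} set $u_i=0$ whenever $\omega_i$ lies between two thresholds. Without passivity, this property alone can rule out convergence.

\begin{theorem}\longthmtitle{Deadband controllers can fail}\label{thm:deadband}
Let $0<b\leqslant a$, and let both safe intervals be $[-a,a]$. There is a lossless network of two actuated machines and an infinite bus that satisfies Assumptions~\ref{as:stable} and~\ref{as:clamped}, together with a nonempty open set of safe initial states, such that the following holds. From these states, no safe input with $u_1=0$ whenever $|\omega_1|<b$ makes $x$ converge to $x_\infty$.
\end{theorem}

\begin{proof}
Let $\zeta=b/(128a)$ and $m=4\zeta\kappa$, with $\kappa>0$ small. Machine 1 is tied to the infinite bus and has a governor lag and a turbine lag. Machine 2 is a light machine tied to machine 1:
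\begin{align*}
\dot\theta_1&=\omega_1,&\dot\omega_1&=-\theta_1-m(\theta_1-\theta_2)-\kappa\omega_1-25\kappa g_2+u_1,\\
\dot\theta_2&=\omega_2,&m\dot\omega_2&=-m(\theta_2-\theta_1)-m\zeta\omega_2+u_2,\\
2\dot g_1&=\omega_1-g_1,&2\dot g_2&=g_1-g_2 .
\end{align*}
Here $\sigma\equiv0$ and $F$ is semistable. At $\kappa=0$, the matrix $A$ has the simple eigenvalues $\pm\jj$, and its other eigenvalues have negative real part. The eigenvalue near $\jj$ solves
\begin{equation}\label{eq:char}
s^2+1+m+\kappa s\Big(1+\frac{25}{(1+2s)^2}\Big)-\frac{m}{s^2+\zeta s+1}=0 .
\end{equation}
The bracket equals $-2-4\jj$ at $s=\jj$. Implicit differentiation gives $ds/d\kappa=-1+2\jj(1+\zeta)$ at $\kappa=0$. Hence $A$ is Hurwitz for small $\kappa$.

Let $\vartheta=\theta_1-m\theta_2/(1+m)$ and $v=(\vartheta,\omega_1,g_1,g_2)$. Then
\[
\dot v=A_\kappa v+\big(-m\omega_2/(1+m),\,u_1,\,0,\,0\big).
\]
The eigenvalue $\lambda$ of $A_\kappa$ near $\jj$ solves~\eqref{eq:char} with its last term removed. Thus $\Real\lambda=\kappa+O(\kappa^2)$, and there is a left eigenvector $\ell=(\jj,1,0,0)+O(\kappa)$. Put $\beta=\ell^Tv$, and start from a state with $|\beta|>b/4$ and $|\omega_i|,|g_i|<a$ for $i=1,2$.

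A safe input keeps $|g_1|,|g_2|\leqslant a$. Therefore
\[
|\beta|\geqslant(1-O(\kappa))\,|\jj\vartheta+\omega_1|-O(\kappa)a,
\]
and for small $\kappa$ the inequality $|\omega_1|\geqslant b$ implies $|\beta|>b/2$. Whenever $b/4\leqslant|\beta|\leqslant b/2$ we thus have $u_1=0$, and
\[
\frac{d|\beta|}{dt}\geqslant\frac\kappa2\cdot\frac b4-2ma=\frac{\kappa b}{16}>0 .
\]
Hence $|\beta|\geqslant b/4$ for all time, whereas $\beta=0$ at the equilibrium.
\end{proof}

In this example machine 2 damps machine 1, and it needs a large swing to do so. The safe bound forbids that swing. A load step of size at least $b$ at bus 1 produces one of the initial states in the proof.

\begin{remark}\longthmtitle{Role of connectivity}
Consider a connected lossless network with Laplacian $\mathcal L$ in which bus $i$ has the dynamics $M_iY(s)\omega_i=u_i+p_i-[\mathcal L\theta]_i$. Let $Y(s)=s+E+R(s)$, with $E>0$ and $R$ stable and strictly proper. The modes of the clamped network are the frozen angles, the poles of $R$, and the roots of $sY(s)+\mu$. Here $\mu$ ranges over the eigenvalues of the submatrix of $M^{-1}\mathcal L$ on the unactuated buses, with $M$ now listing all inertias. These roots are stable for large $\mu$. Assumption~\ref{as:clamped} therefore holds if the unactuated buses are tied strongly enough to the actuated ones, and it always holds under full actuation.

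Large algebraic connectivity is not enough. Take $Y(s)=s+\kappa(1+25/(1+2s)^2)$ with $\kappa$ small, on a complete graph with unit weights and inertias. The network is stable if it has enough buses. With a single actuated bus, however, $\mu=1$ is an eigenvalue, and the computation above gives a root with real part $\kappa+O(\kappa^2)$. By Proposition~\ref{prop:limits}, no controller can protect that bus from all initial states while keeping the network state bounded.
\end{remark}

\section{Decentralized controller design and analysis}

\subsection{Controller synthesis}
Fix any gain $\gamma>0$. The three design parameters are a dither amplitude $\varepsilon\leqslant\bar\varepsilon\triangleq\min\{\thi,-\tlo\}$, a withdrawal rate $\rho\in(0,1]$, and a period $T$. Bus $i$ has a timer that ticks at the times $\Delta_i+kT$, $k=0,1,\dots$. The offsets $\Delta_i\in[0,\Delta]$ are unknown, and $T>\Delta$. The bus also generates the dither
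\[
r_i(t)=\varepsilon\,\xi_{i,m}\,\varphi(t-\Delta_i-m),\qquad t-\Delta_i\in[m,m+1),\quad m\in\mathbb Z .
\]
Here $\varphi(t)=e^{-t}$ on $[0,1)$ and is zero elsewhere, and the $\xi_{i,m}$ are independent and uniform on $[-1,1]$. Let $\FF_t$ be the $\sigma$-algebra generated by the $\xi_{i,m}$ with $\Delta_i+m\leqslant t$.

Each bus is in one of two modes. A \emph{held} bus applies
\begin{subequations}\label{eq:controller}
\begin{equation}\label{eq:hold}
u_i=q_i+\gamma(r_i-\omega_i).
\end{equation}
A \emph{released} bus moves its input slowly toward zero, and pauses when this would push its frequency further beyond a threshold:
\begin{equation}\label{eq:release}
\dot u_i=\begin{cases}-\rho\,[\omega_i-\tlo]_+&u_i>0,\\ 0&u_i=0,\\ \rho\,[\thi-\omega_i]_+&u_i<0.\end{cases}
\end{equation}
\end{subequations}
Every bus starts released, with $u_i=0$. A released bus becomes held as soon as $\omega_i\notin(\wlo_i,\whi_i)$. A held bus is released at the first of its ticks at which $\omega_i\in(\wlo_i,\whi_i)$, and $u_i$ is continuous at that instant. No information is exchanged between buses.

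\begin{proposition}\longthmtitle{Well-posedness and safety}\label{prop:safe}
For any $A$, any parameters as above and every realization of the dither, the closed loop \eqref{eq:plant}, \eqref{eq:controller} has a unique solution on $[0,\infty)$. The invariance and attractivity requirements hold, and $u=0$ as long as the open-loop frequencies lie in the interior of their safe intervals.
\end{proposition}

\begin{proof}
Between two of its ticks, a bus becomes held at most once and its withdrawal ends at most once. Between such events the dynamics is globally Lipschitz in the state. This gives existence and uniqueness. A bus whose frequency is not in the open safe interval is held, and so obeys
\begin{equation}\label{eq:held}
M_i\dot\omega_i=\gamma(r_i-\omega_i),\qquad r_i\in[\tlo,\thi].
\end{equation}
The distance from $\omega_i$ to $[\tlo,\thi]$ then decays at least at the exponential rate $\gamma/M_i$. This yields invariance and attractivity. The last claim follows from the initialization.
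\end{proof}

The next result shows that the controller also returns the network to its open-loop dynamics.

\begin{theorem}\longthmtitle{Transient frequency control without passivity}\label{thm:main}
Let Assumptions~\ref{as:stable} and~\ref{as:clamped} and condition~\eqref{eq:bands} hold. There is $\varepsilon_0>0$, for each $\varepsilon\in(0,\varepsilon_0]$ there is $\nu_0>0$, and for each $\rho\in(0,\nu_0]$ there is $T_0$, such that the following holds for every $T\geqslant T_0$, every initial state, and every disturbance with $\|h(t)\|\leqslant\nu_0$ for $t\geqslant\bar t$.
\begin{enumerate}
\item The conclusions of Proposition~\ref{prop:safe} hold for every realization.
\item Almost surely, there is a finite time $\toff$ after which all buses are released and $u=0$. In particular, $x(t)\to x_\infty$ if $h=0$.
\item With $X=\|x(\bar t)-x_\infty\|$ and for every integer $k\geqslant1$,
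\[
\mathbb P\big(\toff>\bar t+C_*(1+X+k)\ \big|\ \FF_{\bar t}\big)\leqslant2^{-k}.
\]
\end{enumerate}
The numbers $\varepsilon_0,\nu_0,T_0,C_*$ depend only on $A$, $B$, the data in~\eqref{eq:bands}, $\gamma$, $\Delta$, and the design parameters chosen before them.
\end{theorem}

By Proposition~\ref{prop:limits}(ii), the linear dependence on $X$ cannot be improved when $N\geqslant2$. The tuning can also be dispensed with.

\begin{corollary}\longthmtitle{One controller for all networks}\label{cor:universal}
Let bus $i$ tick at the times $\Delta_i+k^3$, $k\geqslant1$. From its $k$th tick to the next, let it use $\rho_k=1/k$ and $\varepsilon_k=\bar\varepsilon/(1+j_k)$, where $2^{j_k}$ is the largest power of two dividing $k$. Before the first tick it uses $\rho_1,\varepsilon_1$. Then statements (i) and (ii) of Theorem~\ref{thm:main} hold for every network that satisfies Assumptions~\ref{as:stable} and~\ref{as:clamped} and~\eqref{eq:bands}, all offsets $\Delta_i\geqslant0$, every initial state, and every disturbance with $h=0$.
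\end{corollary}

\subsection{Convergence analysis}
In this subsection $t\geqslant\bar t$. The positive constants $C$ and $\alpha$ may change from line to line. They do not depend on $\varepsilon,\rho,T$, the initial state or the disturbance. We write
\[
e\triangleq x-x_e(u),\qquad \nu\triangleq\max\{\rho,\sup\|h\|\}\leqslant1 .
\]
Thus $\omega_i=\sigma(u)+e_i$ for $i\in\CC$. A released bus has $|\dot u_i|\leqslant\rho W$. We denote by $p_z^*$ and $h_z$ the $z$-components of $p^*$ and $h$.

\begin{lemma}\longthmtitle{A priori bounds}\label{lem:apriori}
For every realization, $\|x(t)-x_\infty\|\leqslant C(1+X+t-\bar t)$. There is also a constant $K$ such that, for $t\geqslant t_*\triangleq\bar t+C\log(2+X)$, all frequencies are safe and $\|Fz+p_z^*\|\leqslant K$.
\end{lemma}

\begin{proof}
By~\eqref{eq:held}, $\|\omega(t)\|\leqslant C(1+Xe^{-\alpha(t-\bar t)})$, and all frequencies are safe after $t_*$. Assumption~\ref{as:stable} provides an equilibrium $(0,z^\circ)$ with zero frequency within distance $C$ of $x_\infty$. It satisfies $Fz^\circ+p_z^*=0$, so
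\[
z(t)-z^\circ=e^{F(t-\bar t)}(z(\bar t)-z^\circ)+\int_{\bar t}^te^{F(t-s)}\big(G\omega(s)+h_z(s)\big)\,ds .
\]
The first bound follows because $e^{Ft}$ is bounded. The second follows on multiplying by $F$, because $Fe^{Ft}$ decays exponentially.
\end{proof}

Let $J=[\tlo-d/2,\thi+d/2]$. For a tolerance $\eta>0$, we say that the network has \emph{recovered} at time $s$ if all buses are released, $\|e(s)\|\leqslant\eta$ and $\sigma(u(s))\in J$.

\begin{lemma}\longthmtitle{Safe withdrawal}\label{lem:withdraw}
There are $\eta\in(0,d/8]$ and $\nu_1>0$ such that the following holds when $\nu\leqslant\nu_1$.
\begin{enumerate}
\item After recovery no bus is held again, and $\|u\|_1$ decreases at rate at least $\rho d/2$ until it vanishes.
\item For each $K'$ there is $C_1$, independent of $\rho$, with this property. If $\|e(s)\|\leqslant K'$ and all buses are released on $[s,s+C_1/\rho]$, then the network recovers in that interval.
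\end{enumerate}
\end{lemma}

\begin{proof}
While all buses are released, $\dot e=Ae+h+A^{-1}B\dot u$. Hence, for some $C_0\geqslant1$,
\begin{equation}\label{eq:iss}
\|e(t)\|\leqslant C_0\big(e^{-\alpha(t-s)}\|e(s)\|+\nu\big).
\end{equation}
Take $\eta=d/(8C_0)$ and $\nu_1=\eta/(2C_0)$. We make two observations, valid when all buses are released and $\|e\|\leqslant d/4$.

First, suppose that $\sigma\geqslant\thi+d/4$. Then $\sigma$ is increasing in each input, and some input is positive since $\sigma>\omega_\infty$. All frequencies are at least $\thi$. By~\eqref{eq:release}, the negative inputs are frozen and the positive ones decrease at rate at least $2\rho d$. Hence $\dot\sigma\leqslant-2\rho d\min_iw_i$. The symmetric statement holds if $\sigma\leqslant\tlo-d/4$.

Second, suppose that $u\neq0$. By monotonicity of $\sigma$, either $\sigma\geqslant\omega_\infty$ and some $u_i>0$, or $\sigma\leqslant\omega_\infty$ and some $u_i<0$. In both cases, \eqref{eq:bands} shows that this $|u_i|$ decreases at rate at least $3\rho d/4$. No $|u_j|$ increases.

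After recovery, and until a bus is held, \eqref{eq:iss} gives $\|e\|\leqslant d/4$. The first observation keeps $\sigma$ in $J$. All frequencies then stay within $3d/4$ of $[\tlo,\thi]$, so no bus is ever held. The second observation completes (i).

For (ii), \eqref{eq:iss} gives $\|e\|\leqslant\eta$ after a time that depends only on $K'$. The frequencies of released buses are safe, so $|\sigma|\leqslant W+d$ from then on. By the first observation, $\sigma$ enters $J$ within a further time $C/\rho$.
\end{proof}

It remains to show that recovery takes place. For $S\subseteq\CC$, let $U=\CC\setminus S$ and $\chi=(\omega_U,z)$. The $\chi$-rows of~\eqref{eq:plant} read
\begin{equation}\label{eq:partial}
\dot\chi=F_S\chi+\Gamma_S\omega_S+B_Su_U+p_\chi^*+h_\chi ,
\end{equation}
where $F_S$ is a principal submatrix of $A$. Call $S$ \emph{good} if $F_S$ is semistable, and \emph{bad} otherwise. The sets $\emptyset$ and $\CC$ are good, but those in between need not be. For instance, $\{2\}$ is bad in the network of Theorem~\ref{thm:deadband}.

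\begin{lemma}\longthmtitle{Bad sets are visible at another actuated bus}\label{lem:visible}
If $S$ is bad, there are $i\in S$ and $j\in U$ such that the transfer function $H_{ji}$ from $\omega_i$ to $\omega_j$ in~\eqref{eq:partial} has a pole in the closed RHP.
\end{lemma}

\begin{proof}
Let $\Phi(\lambda)=(\lambda I-F_S)^{-1}\Gamma_S$, and let $H$ consist of its $\omega_U$-rows. Suppose that $H$ has no pole in the closed RHP. With the buses in $S$ listed first, the $z$-rows of $\Phi$ are
\[
(\lambda I-F)^{-1}G\begin{bmatrix}I\\H(\lambda)\end{bmatrix}.
\]
Since $F$ is semistable, $\lambda\Phi(\lambda)$ has no pole in the closed RHP.

Let $\Pi$ be the spectral projector of $F_S$ for the closed RHP. Then $F_S\Pi\Phi(\lambda)=\Pi(\lambda\Phi(\lambda)-\Gamma_S)$. The left side vanishes at infinity and has poles only in the closed RHP, where the right side has none. Both sides are therefore zero, and so $F_S\Pi F_S^k\Gamma_S=0$ for all $k\geqslant0$.

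If $\ell^TF_S=\lambda\ell^T$ and $\ell^T\Gamma_S=0$ with $\ell\neq0$, then $(0,\ell)$ is a left eigenvector of $A$, so $\Real\lambda<0$. By the Hautus test, the columns of the matrices $\Pi F_S^k\Gamma_S$ span the range of $\Pi$. Hence $F_S\Pi=0$, which means that $S$ is good.
\end{proof}

Let $S(t)$ be the set of held buses, and call $[kT+\Delta,(k+1)T+\Delta]$ the $k$th period. The next lemma is the core of the argument. Its proof does not use the value of $\omega_\infty$, and it allows $h$ to depend on the trajectory.

\begin{lemma}\longthmtitle{Coordinated release}\label{lem:round}
For each $K$ there is $K'$, for each $\eta\in(0,d)$ there is $\varepsilon_0>0$, and for each $\varepsilon\in(0,\varepsilon_0]$ there are $\nu_0>0$ and $L\geqslant1$, with the following property. Let $L'>L$ and $T>\Delta+(N+1)L'$. Suppose that on the $k$th period, for every realization, all frequencies are safe, $\|Fz+p_z^*\|\leqslant K$ and $\nu\leqslant\nu_0$. Then, conditionally on $\FF_{kT+\Delta}$ and with probability at least $1/2$, one of the following occurs:
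\begin{itemize}
\item[(a)] all buses are released on a subinterval $[s,s+L')$ of the period, and $\|e(s)\|\leqslant K'$;
\item[(b)] at the end of the period all buses are released and $\|e\|+\|\omega\|\leqslant\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Here $C$ may depend on $K$. Let $y=Ae=Ax+Bu+p^*$, so that $\dot x=y+h$ and $\|e\|\leqslant C\|y\|$. On an interval on which $S(t)=S$ is constant,
\begin{equation}\label{eq:y}
y_S=\dot\omega_S-h_S,\qquad
\dot y_\chi=F_S(y_\chi+h_\chi)+\Gamma_S\dot\omega_S+B_S\dot u_U .
\end{equation}

\emph{Step 1: a uniform bound.} Suppose that $S(t)$ is constant on an interval of length at least one. We claim that $\|y\|\leqslant C$ there. By~\eqref{eq:held}, $\dot\omega_S$ and $y_S$ are bounded. By hypothesis, so are $y_z=Fz+p_z^*+G\omega$ and $\dot z$. Let $A_{UU}$ be the block of $A$ from $\omega_U$ to itself, and put $v=y_U-A_{UU}\omega_U$. Then $\dot v$ is a linear combination of $\dot\omega_S$, $\dot z$ and $\dot u_U$, so it is bounded. The integral of $v$ over any unit subinterval is bounded as well, because $y_U=\dot\omega_U-h_U$ and $\omega_U$ is bounded. Hence $v$ and $y_U$ are bounded. This proves the claim and defines $K'$.

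\emph{Step 2: a nonempty good set settles.} Suppose that $S(t)=S$ is nonempty and good on an interval that starts at $s$ and has length at least one. By~\eqref{eq:held},
\[
\|\omega_S\|+\|\dot\omega_S\|\leqslant C(e^{-\alpha(t-s)}+\varepsilon).
\]
Let $P$ project onto the kernel of $F_S$ along its range. By Assumption~\ref{as:stable}, any value of $u_U$ can be completed to an input with $\sigma=0$. The equilibrium for that input has $\omega_S=0$, which shows that $B_Su_U+p_\chi^*$ is in the range of $F_S$. Therefore $Py_\chi=P\Gamma_S\omega_S$.

By~\eqref{eq:y}, $(I-P)y_\chi$ solves an exponentially stable equation whose forcing is at most $C(e^{-\alpha(t-s)}+\varepsilon+\nu)$. Its initial value is bounded by Step 1. This bounds $y$, and hence $e$. For $i\in S$ and $j\in\CC$ we also have $\omega_j=\omega_i-e_i+e_j$. Altogether, for as long as $S(t)=S$,
\begin{equation}\label{eq:settle}
Z(t)\triangleq\|y(t)\|+\|\omega(t)\|\leqslant C\big(e^{-\alpha(t-s)}+\varepsilon+\nu\big).
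\end{equation}
Once the right side is below $d$, no released bus can reach a safe bound. From then on, $S(t)$ is constant until the next tick.

\emph{Step 3: the release.} Let $t_1=(k+1)T$, and let $Z_1$ be the left limit of $Z$ at $t_1$. Consider $t\in[t_1,t_1+\Delta]$, for as long as no released bus becomes held. We have
\[
\|\omega(t)\|\leqslant Z_1+\int_{t_1}^t(Z+\nu)\,ds .
\]
A held bus has $|y_i|\leqslant C(|\omega_i|+\varepsilon+\nu)$. Every other component of $y$ has a derivative bounded by $C(Z+\nu)$, and $y_i$ is continuous when bus $i$ is released. Hence
\[
Z(t)\leqslant C(Z_1+\varepsilon+\nu)+C\int_{t_1}^tZ\,ds ,
\]
and Gronwall's inequality gives $Z(t)\leqslant C(Z_1+\varepsilon+\nu)$. If this bound is below $d$, then no bus becomes held and every held bus is released at its tick.

Now choose $\varepsilon_0$ and $\nu_0$ small and $L$ large. By Steps 2 and 3, event (b) occurs whenever $S(t)$ is constant, nonempty and good on some interval of length $L$ in $[kT+\Delta,t_1)$. This remains true if $L$ is increased or $\nu_0$ is decreased.

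\emph{Step 4: a bad set does not last.} Fix $\varepsilon\in(0,\varepsilon_0]$ and a deterministic time $s$ with $[s,s+L]\subset[kT+\Delta,t_1)$. Condition on $\FF_s$, and suppose that $S=S(s)$ is bad. Take $i,j$ from Lemma~\ref{lem:visible}. Let $\hat\omega_j$ be the frequency obtained from the state at time $s$ by keeping exactly the buses in $S$ held, freezing $u_U$ at $u_U(s)$, and setting $h=0$. If $S(t)=S$ on $[s,s+L]$, then~\eqref{eq:partial} gives $|\omega_j-\hat\omega_j|\leqslant C_L\nu$ there, with $C_L$ depending on $L$.

The dither pulses of bus $i$ that begin after $s$ do so at the times $s+\tau+l$, $l=0,1,\dots$, for some $\tau\in(0,1]$. Call their random amplitudes $\xi_l$. By linearity,
\[
\hat\omega_j(s+t)=R_t+\varepsilon\sum_{l\geqslant0}\xi_l\,\psi(t-\tau-l),
\]
where $R_t$ is independent of the $\xi_l$. The pulse response $\psi$ vanishes for negative times and has Laplace transform
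\[
\hat\psi(\lambda)=H_{ji}(\lambda)\,\frac{\gamma}{M_i\lambda+\gamma}\,\frac{1-e^{-(\lambda+1)}}{\lambda+1}.
\]
The last two factors do not vanish in the closed RHP, so $\hat\psi$ has a pole there. If $\psi$ were square integrable, $\hat\psi$ would be analytic in the open RHP and bounded there by $C(\Real\lambda)^{-1/2}$, which excludes such a pole. Hence $V_L\triangleq\int_0^{L-1}\psi^2$ tends to infinity with $L$. Since
\[
\int_{L-1}^L\sum_{l\geqslant0}\psi(t-\tau-l)^2\,dt=\int_0^{L-\tau}\psi^2\geqslant V_L ,
\]
there is a deterministic $t\in[L-1,L]$ at which the sum is at least $V_L$.

Increase $L$ so that $(W+2)/(\varepsilon\sqrt{V_L})\leqslant1/(2N+2)$ for each of the finitely many bad sets. Then decrease $\nu_0$ so that $C_L\nu_0\leqslant1$. If $S$ persists on $[s,s+L]$, then $\hat\omega_j(s+t)$ lies within distance one of the safe interval of bus $j$. By Lemma~\ref{lem:ball}, this has conditional probability at most $1/(2N+2)$.

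\emph{Step 5: conclusion.} There is no tick in $(kT+\Delta,t_1)$. On $[kT+\Delta,t_1)$ the set $S(t)$ can thus only grow, and it changes at most $N$ times. It is therefore constant on at least one of the $N+1$ consecutive half-open blocks of length $L'$ that start at $kT+\Delta$. By Step 4 and a union bound, with probability at least $1/2$ there is no block on which it is constant and bad. In that case it is constant and good on some block. If it is empty there, Step 1 gives (a). Otherwise (b) occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (i) is Proposition~\ref{prop:safe}. Take $K$ from Lemma~\ref{lem:apriori}, and $\eta,\nu_1$ from Lemma~\ref{lem:withdraw}. Take $K',\varepsilon_0,\nu_0,L$ from Lemma~\ref{lem:round}, with $\varepsilon_0\leqslant\bar\varepsilon$ and $\nu_0\leqslant\nu_1$. Set $L'=L+C_1/\rho$ and $T_0=\Delta+(N+1)L'+1$.

Event (a) leads to recovery by Lemma~\ref{lem:withdraw}(ii). Event (b) is a recovery, since it implies $|\sigma|\leqslant\eta$. Hence each period that starts after $t_*$ contains a recovery with conditional probability at least $1/2$. With probability at least $1-2^{-k}$, the network recovers at some time $t_r\leqslant t_*+(k+2)T$.

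The identity $Bu=A(e-(x-x_\infty))$ and Lemma~\ref{lem:apriori} give $\|u(t_r)\|_1\leqslant C(1+X+t_r-\bar t)$. By Lemma~\ref{lem:withdraw}(i),
\[
\toff\leqslant t_r+\frac{2\|u(t_r)\|_1}{\rho d}.
\]
This proves (iii), and (ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $\Delta=\max_i\Delta_i$. Proposition~\ref{prop:safe} and Lemma~\ref{lem:apriori} do not rely on the parameters being constant. The proof of Lemma~\ref{lem:withdraw}(i) needs only that the rates be at most $\nu_1$ and that their minimum over the buses have a divergent time integral. This holds from some period on.

Fix $j$ with $\varepsilon=\bar\varepsilon/(1+j)\leqslant\varepsilon_0$. There are infinitely many $k$ with $j_k=j$. For all large such $k$ we have $\rho_k\leqslant\nu_0$ and
\[
(k+1)^3-k^3>\Delta+(N+1)(L+C_1k).
\]
The proof of Lemma~\ref{lem:round} applies to these periods. Indeed, the only parameter changes within them occur in Step 3, at buses that are released at that moment and whose rate decreases. Each such period contains a recovery with conditional probability at least $1/2$. Hence recovery occurs almost surely.
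\end{proof}

\begin{remark}\longthmtitle{Role of randomness}
Only Step 4 uses the dither. If every $S\subseteq\CC$ is good, one can take $\varepsilon=0$. The controller is then deterministic, and the network recovers by the end of the first period that starts after $t_*$.
\end{remark}

\subsection{Extension to nonlinear networks}
Now consider
\begin{equation}\label{eq:nl}
\dot x=f(x)+Bu,
\end{equation}
with $f$ twice continuously differentiable and $q_i=-M_if_i(x)$. This describes the network after a disturbance, which need not be small. Let $f_z$ be the $z$-component of $f$.

\begin{assumption}\longthmtitle{Small-signal stability and convergent clamped dynamics}\label{as:nl}
\leavevmode
\begin{enumerate}
\item There are a compact box $\UU\subset\real^N$ that contains $0$ and a $C^2$ map $x_e$, defined near $\UU$, such that $f(x_e(u))+Bu=0$ and $Df(x_e(u))$ is Hurwitz for all $u\in\UU$. The frequency part of $x_e(u)$ is $\sigma(u)\ones$, with $\sigma(0)=0$. Either all partial derivatives of $\sigma$ are positive on $\UU$, or $\sigma\equiv0$.
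\item The initial state is $(0,z_0)$. The solution $z^c$ of $\dot z=f_z(0,z)$, $z(0)=z_0$, converges exponentially to a point $z^\circ$. The point $x^\circ=(0,z^\circ)$ equals $x_e(u^\circ)$ for some $u^\circ$ in the interior of $\UU$, and $F=\partial_zf_z(x^\circ)$ is semistable.
\end{enumerate}
\end{assumption}

For example, suppose that every machine is actuated, that the line flows are smooth functions of the angle differences, possibly with losses, and that each turbine-governor is a stable linear system driven by its local frequency. Clamping then freezes the angles and lets the governors decay, so the convergence and semistability in (ii) are automatic. For a load step or a line outage from steady state at nominal frequency, $u^\circ$ is the power mismatch just after the event.

Fix data that satisfy~\eqref{eq:bands} with $\omega_\infty=0$. The \emph{$\delta$-scaled controller} is~\eqref{eq:controller} with the safe bounds, the thresholds and the dither amplitude multiplied by $\delta>0$. For small $\delta$, its bands lie inside any prescribed safe intervals around nominal frequency.

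\begin{theorem}\longthmtitle{Recovery from large disturbances}\label{thm:nonlinear}
Under Assumption~\ref{as:nl}, there are positive $\varepsilon,\rho,T,c$ and $\delta_0$ such that the following holds for~\eqref{eq:nl} under the $\delta$-scaled controller, for every $\delta\in(0,\delta_0]$. Each $\omega_i$ stays in $[\delta\wlo_i,\delta\whi_i]$ for as long as the solution exists. With probability at least $1-2^{-c\delta^{-1/3}}$, the solution exists for all time, $u$ vanishes in finite time, and $x(t)\to x_e(0)$.
\end{theorem}

\begin{proof}
Safety follows from~\eqref{eq:held}, as before. The constants below are independent of $\delta$.

\emph{Approach to $x^\circ$.} Let $v=z-z^c$. Since $\|\omega\|\leqslant C\delta$, while $\|v\|\leqslant1$ we have
\[
\|\dot v-Fv\|\leqslant C\delta+C(e^{-\alpha t}+\|v\|)\|v\| .
\]
As $e^{Ft}$ is bounded, Gronwall's inequality gives $\|v(t)\|\leqslant C\delta t$ for as long as $\|v\|\leqslant1$ and $\int_0^t\|v\|\leqslant1$. For small $\delta$, this bound keeps both conditions strict up to time $\delta^{-1/3}$. The solution thus exists until then, and
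\[
\|x(t)-x^\circ\|\leqslant C\delta^{2/3}\qquad\text{for }\alpha^{-1}\log(1/\delta)\leqslant t\leqslant\delta^{-1/3}.
\]

\emph{Reduction to the linear model.} On this time interval, $\hat x=(x-x^\circ)/\delta$ and $\hat u=u/\delta$ obey~\eqref{eq:plant} and the unscaled controller, with
\[
A=Df(x^\circ),\qquad p^*=-Bu^\circ/\delta,\qquad\|h\|\leqslant C\delta^{1/3}.
\]
Since $Dx_e(u^\circ)=-A^{-1}B$, this linear model satisfies Assumption~\ref{as:stable} with $w=\nabla\sigma(u^\circ)$. It also satisfies Assumption~\ref{as:clamped}, and $p_z^*=0$. The formula in the proof of Lemma~\ref{lem:apriori} gives $\|F\hat z\|\leqslant K$ after a further time $C\log(1/\delta)$. Hence, for fixed design parameters and small $\delta$, Lemma~\ref{lem:round} applies to at least $c\delta^{-1/3}$ periods.

Let $\hat e=\hat x+A^{-1}B(\hat u-u^\circ/\delta)$ be the error of the linear model, and let $e=(x-x_e(u))/\delta$ be the true scaled error. At the time named in (a) or (b), $\hat e$ is bounded. This gives $\|u-u^\circ\|\leqslant C\delta^{2/3}$. Therefore $u\in\UU$ and, by Taylor's theorem, $\|e-\hat e\|\leqslant C\delta^{1/3}$.

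\emph{Withdrawal.} While all buses are released, each input moves toward zero, so $u$ stays in $\UU$. Let $Q(u)$ solve the Lyapunov equation for $Df(x_e(u))$ with right side $-I$. It is positive definite and continuously differentiable on $\UU$. With $\tilde x=x-x_e(u)$ and $V=\tilde x^TQ(u)\tilde x$, for small $\|\tilde x\|$ we have
\[
\dot V\leqslant-\tfrac12\|\tilde x\|^2+C\|\dot u\|\|\tilde x\|,\qquad\|\dot u\|\leqslant C\delta\rho .
\]
Thus $e$ satisfies~\eqref{eq:iss} with $\nu=\rho$ whenever $\|e(s)\|\leqslant K'+1$ and $\delta$ is small. The constant $C_0$ depends on neither $K'$ nor $\delta$. The scaled synchronous frequency $\sigma(\delta\hat u)/\delta$ vanishes at $\hat u=0$. It is either identically zero or has partial derivatives bounded below by a positive constant. The proof of Lemma~\ref{lem:withdraw} uses nothing else, so that lemma holds for $e$.

Take $\eta$ and $\nu_1$ from this version of Lemma~\ref{lem:withdraw}, and apply Lemma~\ref{lem:round} with $\eta/2$. Choose $\varepsilon,\rho,T$ as in the proof of Theorem~\ref{thm:main}, with $C_1$ computed for $K'+1$. Choose $\delta_0$ last. Each of the $c\delta^{-1/3}$ periods then contains a recovery with conditional probability at least $1/2$. After recovery, $x$ stays near $x_e(u)$ and $u$ vanishes in finite time. The Lyapunov inequality with $\dot u=0$ then gives $x\to x_e(0)$.
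\end{proof}

\section{Conclusions}
For stable linearized networks with the usual steady-state frequency response, the possibility of safe transient frequency control is decided by the clamped network, up to boundary cases. An exponentially growing mode defeats every controller. Semistability is enough for a local controller with no model and no communication. That controller must be allowed to act inside the deadband during an event.

Several questions remain. We have not treated clamped networks with undamped oscillations or with a Jordan block at zero. Our constants depend on the network, and we have not estimated how they scale with its size. The nonlinear result requires narrow bands and a nominal final frequency, and it leaves a small probability of failure. It is also open whether a deterministic controller can match Corollary~\ref{cor:universal}, and how the design should change under actuator limits.

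\begin{thebibliography}{99}
\small
\bibitem{ZC18} Y.~Zhang and J.~Cort\'es, ``Distributed transient frequency control in power networks,'' in \emph{IEEE Conf. on Decision and Control}, 2018, arXiv:1809.07176.

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~8, pp. 3861--3876, 2017.

\bibitem{ZC19} Y.~Zhang and J.~Cort\'es, ``Distributed transient frequency control for power networks with stability and performance guarantees,'' \emph{Automatica}, vol.~105, 2019, arXiv:1809.05642.

\bibitem{ZCreg} Y.~Zhang and J.~Cort\'es, ``Transient frequency control with regional cooperation for power networks,'' arXiv:1809.05644, 2018.

\bibitem{ZCbi} Y.~Zhang and J.~Cort\'es, ``Distributed bilayered control for transient frequency safety and system stability in power grids,'' arXiv:1906.02861, 2019.

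\bibitem{Trip} S.~Trip and C.~De~Persis, ``Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics,'' arXiv:1509.07617, 2015.

\bibitem{Kasis} A.~Kasis, N.~Monshizadeh, and I.~Lestas, ``Secondary frequency control with on-off load side participation in power networks,'' arXiv:1708.09351, 2017.

\bibitem{Albustami} A.~A.~B. Albustami, A.~F. Taha, and T.~T. Johnson, ``Power system CBFs,'' arXiv:2606.02949, 2026.

\bibitem{Ajeyemi} D.~Ajeyemi and E.~Dall'Anese, ``Decentralized control barrier function filters for frequency containment with inverters,'' arXiv:2611.34558, 2026.

\bibitem{Choi} J.~J. Choi, C.~J. Tomlin, S.~Sastry, and K.~Sreenath, ``When are safety filters safe? On minimum phase conditions of control barrier functions,'' arXiv:2508.07684, 2025.

\bibitem{Mestres} P.~Mestres, S.~S. Mousavi, and A.~D. Ames, ``Dynamical properties of safety filters for linear systems and affine control barrier functions,'' arXiv:2603.17401, 2026.

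\bibitem{Mousavi} S.~S. Mousavi, P.~Mestres, and A.~D. Ames, ``Stability analysis in multi-constraint safety filters for linear systems,'' arXiv:2606.15942, 2026.

\bibitem{Kiss} A.~K. Kiss, P.~Mestres, A.~Bartfai, S.~S. Mousavi, and A.~D. Ames, ``Regions of attraction of CBF-based safety filters for stable planar linear systems,'' arXiv:2610.21221, 2026.

\bibitem{Saberi} A.~Saberi, J.~Han, and A.~A. Stoorvogel, ``Constrained stabilization problems for linear plants,'' \emph{Automatica}, vol.~38, no.~4, pp. 639--654, 2002.

\bibitem{Teel} A.~R. Teel and N.~Kapoor, ``The $\mathcal L_2$ anti-windup problem: Its definition and solution,'' in \emph{European Control Conference}, 1997.

\bibitem{Kundur} P.~Kundur, \emph{Power System Stability and Control}. McGraw-Hill, 1994.

\bibitem{Davison} E.~J. Davison, ``Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem,'' \emph{IEEE Trans. Automatic Control}, vol.~21, no.~1, pp. 35--47, 1976.

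\bibitem{Martensson} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol.~6, no.~2, pp. 87--91, 1985.

\bibitem{Anderson} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Automatic Control}, vol.~26, no.~5, pp. 1133--1139, 1981.

\bibitem{Ball} K.~Ball, ``Cube slicing in $\real^n$,'' \emph{Proc. American Mathematical Society}, vol.~97, no.~3, pp. 465--473, 1986.
\end{thebibliography}

\end{document}
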